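# Exponential Lower Bounds with Cut and Substitution for Justification Logics with Total or Combinatory Constant Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Justification logics replace modal formulas $\Box A$ by assertions $t{:}A$. Ghari gave labeled sequent calculi for 24 justification logics and their 24 modal-justification extensions. We prove unconditional lower bounds for these calculi and for the corresponding Hilbert systems. Suppose that the constant specification is total, with all tautologies as axioms, or that it is closed under substitution and reserves one constant for each of the two standard implicational schemes. Then some theorems of length $O(n)$ need at least $2^{n-6}$ distinct assertions in every proof, even with cut and the substitution rule. This gives an exponential lower bound for a substitution Frege system for the Logic of Proofs. For J, JT, J4 and LP with finitely generated specifications, we prove a matching exponential upper bound. Finally, for JD with an axiomatically appropriate specification, cut-free labeled derivations can be exponentially shorter than all Hilbert proofs.

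## 1 Introduction

The Logic of Proofs LP, introduced by Artemov in [3], is an explicit version of the modal logic S4. Its assertions $t{:}A$ say that the term $t$ justifies $A$. Terms are built from variables and constants, and a *constant specification* says which axioms each constant justifies.

Following Negri's method [15], Ghari [7] constructed labeled sequent calculi for the justification counterparts of the modal cube and for their combinations with modal logics. He proved that cut is admissible and that several of the calculi are analytic. For some of them he bounded proof search when the constant specification is finite. We ask how short proofs can be when the specification is infinite, if we also allow cut and other ways of reusing lemmas.

For suitable specifications, the basic justification logics are $\Pi^p_2$-hard [13, 5, 1]. This excludes polynomial-size proofs, but only under the assumption $\mathrm{NP}\ne\mathrm{coNP}$. Hrubeš [8] obtained unconditional lower bounds for modal Frege systems, and such bounds are now known for many non-classical logics, including linear logics [2]. Jeřábek [9] showed, however, that the substitution rule gives short proofs of tautologies of Hrubeš's kind. The lower bounds noted in [10] for modal systems with substitution assume $\mathrm{NP}\ne\mathrm{PSPACE}$. We know of no earlier unconditional superpolynomial lower bound for LP with this rule.

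We measure a proof by the number of distinct assertions in it. Propositional reasoning therefore costs nothing, and neither does the length of an individual formula. The first three results below hold for all 48 logics, both for Hilbert proofs and for labeled derivations with cut. In each, the hard theorems have length $O(n)$.

1. Without substitution, $2^n$ assertions are needed whenever each of the two standard implicational schemes has a constant justifying all its instances. Substitution makes these examples easy (Theorem 4.1).
2. With substitution, $2^n$ assertions are needed for the total specification of [7] (Theorem 5.1).
3. With substitution, $2^{n-6}$ assertions are needed if the specification is closed under substitution and those two constants justify nothing else (Theorem 5.3). This is the main result. It applies to a system for LP with finitely many schemes.

Ghari also gave a second calculus for JD and observed that it lacks the subterm property. We show that it needs terms of exponential length on formulas that his first calculus derives in linearly many steps without cut. The same holds for the Hilbert system (Theorem 7.2).

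Our tools include one-world models in the style of Mkrtychev [14] and a variant of the evidence calculus of Krupski [11] (see also [12]). The idea of extracting Horn derivations from proofs comes from work on the feasible disjunction property [6, 8]. The new step is to track where these derivations are joined together in the presence of substitution, and to construct a term for which every possible last joint records $n$ independent choices.

Section 2 recalls the proof systems, and Section 3 extracts evidence trees from proofs. Sections 4 and 5 give the lower bounds, and Section 6 gives upper bounds. Section 7 compares the systems for JD.

## 2 Justification logics and labeled sequent calculi

### 2.1 Justification logics

We follow [7]. Terms are built from variables and constants by $\cdot$ and $+$, and by $!,?,\bar{?}$ when the corresponding axioms are present. Application associates to the left. Formulas are built from propositional variables and $\bot$ by $\neg,\wedge,\vee,\to$ and $t{:}A$.

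The logic J has Modus Ponens, all tautologies, and the axioms

- **jK.** $r{:}(A\to B)\to(t{:}A\to r\cdot t{:}B)$;
- **Sum.** $t{:}A\to(r+t){:}A$ and $t{:}A\to(t+r){:}A$.

The other justification logics add some of

- **jT.** $t{:}A\to A$;
- **jD.** $t{:}\bot\to\bot$;
- **j4.** $t{:}A\to{!t}{:}t{:}A$;
- **j5.** $\neg t{:}A\to{?t}{:}\neg t{:}A$;
- **jB.** $\neg A\to\bar{?}t{:}\neg t{:}A$.

A modal-justification logic also has $\Box$, Necessitation, the corresponding modal axioms among K, T, D, 4, 5, B, and $t{:}A\to\Box A$. Unless stated otherwise, $\mathsf L$ is any of these 48 logics.

A *constant specification* $\mathsf{CS}$ is a set of formulas $c_m{:}\cdots{:}c_1{:}A$, where $m\ge1$, the $c_i$ are constants and $A$ is an axiom. Removing the first constant from a member with $m>1$ must give a member. If j4 is present, then $m=1$. The logic $\mathsf L_{\mathsf{CS}}$ has the members of $\mathsf{CS}$ as additional axioms. We say that $c$ *justifies* $A$ if $c{:}A\in\mathsf{CS}$.

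A *substitution* replaces propositional variables by formulas and justification variables by terms. We use the two schemes
$$(\mathsf k)\quad A\to(B\to A),\qquad\qquad(\mathsf s)\quad(A\to(B\to C))\to((A\to B)\to(A\to C)).$$

**Definition 2.1.** A constant specification is

1. *total* if it is the largest one;
2. *axiomatically appropriate* if every axiom, and in the absence of j4 every member of $\mathsf{CS}$, is justified by some constant;
3. *closed* if it is closed under substitution;
4. *finitely generated* if it consists of the substitution instances of finitely many formulas;
5. *combinatory* if it is closed and there are constants $\mathsf k$ and $\mathsf s$ that justify exactly the instances of $(\mathsf k)$ and $(\mathsf s)$, respectively.

### 2.2 Labeled sequent calculi

Sequents consist of labeled formulas $w\Vdash A$, relational atoms $wRv$ and evidence atoms $wE(t,A)$. An initial sequent has $w\Vdash\bot$ on the left, or has the same $w\Vdash P$, $wRv$ or $wE(t,A)$ on both sides. The calculi of [7] have the usual propositional rules at each label, and
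$$\frac{wRv,\,wE(t,A),\,\Gamma\Rightarrow\Delta,\,v\Vdash A}{wE(t,A),\,\Gamma\Rightarrow\Delta,\,w\Vdash t{:}A}\,(R{:})\qquad\frac{wRv,\,\Gamma\Rightarrow\Delta,\,v\Vdash A}{\Gamma\Rightarrow\Delta,\,w\Vdash\Box A}\,(R\Box)$$
with $v$ fresh. Every other rule, read upwards, adds one item to the antecedent. In the table, a semicolon separates the two premises of a branching rule.

| Rule | If the antecedent contains | add |
|---|---|---|
| $(L{:})$ | $w\Vdash t{:}A,\ wRv$ | $v\Vdash A$ |
| $(L\Box)$ | $w\Vdash\Box A,\ wRv$ | $v\Vdash A$ |
| $(E)$ | $w\Vdash t{:}A$ | $wE(t,A)$ |
| $(E\cdot)$ | $wE(r,A\to B),\ wE(t,A)$ | $wE(r\cdot t,B)$ |
| $(El+)$ | $wE(t,A)$ | $wE(r+t,A)$ |
| $(Er+)$ | $wE(t,A)$ | $wE(t+r,A)$ |
| $(AN)$, $(IAN)$ | | $wE(c,A)$, for $c{:}A\in\mathsf{CS}$ |
| $(E!)$ | $wE(t,A)$ | $wE(!t,t{:}A)$ |
| $(Mon)$ | $wE(t,A),\ wRv$ | $vE(t,A)$ |
| $(SE)$ | $wE(t,A)$ | $w\Vdash t{:}A$ |
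| $(E?)$ | | $wE(t,A)$; $\ wE(?t,\neg t{:}A)$ |
| $(E\bar{?})$ | | $w\Vdash A$; $\ wE(\bar{?}t,\neg t{:}A)$ |

The rules $(E!)$ and $(Mon)$ accompany j4, the rules $(SE)$ and $(E?)$ accompany j5, and $(E\bar{?})$ accompanies jB. The rules for $\Box$ occur only in the modal-justification calculi. There are also frame rules, which add only relational atoms. The one for jD is $(Ser)$, which adds $wRv$ with $v$ fresh.

### 2.3 Proofs and their size

**Definition 2.2.** A *proof* in $\mathsf L_{\mathsf{CS}}$ is either a Hilbert proof or a labeled derivation that may use cut, weakening and contraction. In both cases it is a sequence of *lines*, and a line may be used any number of times. A labeled proof of $F$ ends with $\Rightarrow w\Vdash F$.

A *proof with substitution* may also infer $\ell\sigma$ from a line $\ell$, for any substitution $\sigma$. Labels may be replaced as well.

If $\mathsf{CS}$ is closed, the substitution rule adds no theorems.

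An *assertion* is a formula $t{:}A$. We write $As(\ell)$ for the set of assertions occurring as subformulas in $\ell$, reading $wE(t,A)$ as $t{:}A$. For a proof $\pi$, the set $As(\pi)$ is the union of these sets over its lines. Thus $|As(\pi)|$ is at most the size of $\pi$, even if formulas are written as circuits. In lengths, a variable counts as one symbol.

## 3 Evidence trees

In this section we turn proofs into derivations of assertions. We begin with a semantics that ignores labels and $\Box$.

**Definition 3.1.** An *interpretation* $(\mathcal E,V)$ consists of a set $\mathcal E$ of assertions and a valuation $V$ of the propositional variables. The Boolean connectives are classical, and

- $t{:}A$ is true iff $t{:}A\in\mathcal E$ and $A$ is true;
- $\Box A$ and $w\Vdash A$ have the value of $A$;
- $wE(t,A)$ has the value of $t{:}A$;
- every relational atom is true.

A sequent is true if some item on its left is false or some item on its right is true.

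The value of a line $\ell$ depends only on $V$ and $\mathcal E\cap As(\ell)$. Given $\sigma$, put $\mathcal E^\sigma=\{\varphi\mid\varphi\sigma\in\mathcal E\}$, and let $V^\sigma(P)$ be the value of $P\sigma$ in $(\mathcal E,V)$. Induction on formulas gives
$$\ell\sigma\text{ is true in }(\mathcal E,V)\iff\ell\text{ is true in }(\mathcal E^\sigma,V^\sigma).\tag{1}$$

**Definition 3.2.** There are four kinds of *steps*:

- (app) from $r{:}(A\to B)$ and $t{:}A$, infer $r\cdot t{:}B$;
- (sum) from $t{:}A$, infer $(r+t){:}A$ or $(t+r){:}A$;
- (con) infer a member of $\mathsf{CS}$ from no premises;
- (ver) infer any assertion whose term has the form $!t$, $?t$ or $\bar{?}t$ from no premises.

An *evidence tree* is a finite derivation by steps. Its *assumptions* are the nodes not concluded by a step. A node is *inner* if it is the conclusion of one step and a premise of another.

The nodes of a tree with root $t{:}A$ correspond to distinct occurrences of subterms of $t$. If the node of $r$ carries $r{:}B$, we call $B$ its *formula*. The node of a variable is always an assumption. The step (ver) is more generous than the axioms allow, but it cannot occur in a tree whose root term uses only $\cdot$ and $+$. If $\mathsf{CS}$ is closed, substitutions map steps to steps of the same kind.

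**Lemma 3.3.** *Let $X$ be a set of assertions, and let $\mathcal E$ be closed under the steps whose premises and conclusion lie in $X$. Then every axiom, member of $\mathsf{CS}$ or initial sequent with assertions in $X$ is true in $(\mathcal E,V)$. Every inference other than substitution, with assertions in $X$, preserves truth in $(\mathcal E,V)$.*

*Proof.* Tautologies are true. The axioms jK and Sum follow from (app) and (sum). The axioms jT, jD and $t{:}A\to\Box A$ hold because $t{:}A$ implies $A$. By (ver), the consequents of j4, j5 and jB have the values of $t{:}A$, $\neg t{:}A$ and $\neg t{:}A$, respectively, so these axioms are true. The modal axioms become tautologies when $\Box$ is erased. A member $c_m{:}\cdots{:}c_1{:}A$ of $\mathsf{CS}$ is true by (con) and induction on $m$.

Modus Ponens, Necessitation, and the propositional and structural rules, including cut, clearly preserve truth. The conclusion of $(R{:})$ is always true. In $(R\Box)$ and the frame rules, the premise and the conclusion have the same value. For a rule in the table, suppose that the items in the middle column are true. Then one of the items in the last column is true, either by definition or by the argument just given for the corresponding axiom. ⊣

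**Definition 3.4.** Let $\mathsf{CS}$ be closed and let $X$ be a set of assertions. The *$X$-trees* are the evidence trees generated as follows.

1. A single assumption from $X$ is an $X$-tree. So is a single step whose premises and conclusion lie in $X$.
2. If $\tau$ is an $X$-tree, so is $\tau\sigma$.
3. Suppose that $\varphi\in X$ is an assumption of an $X$-tree $\tau$ and the root of an $X$-tree $\tau'$. Then grafting $\tau'$ onto $\tau$ at that node gives an $X$-tree.

An $X$-tree may contain many assertions outside $X$. The restriction is that a node must belong to $X$ at the moment it is used for grafting.

**Lemma 3.5 (Extraction).** *Let $\mathsf{CS}$ be closed, let $\pi$ be a proof with substitution of $H\to t{:}A$, and put $X=As(\pi)$. Let $V_1$ make all variables true. Suppose that $\Sigma\subseteq As(H)$, and that $H$ is true in $(\mathcal E,V_1)$ whenever $\mathcal E\supseteq\Sigma$. Then some $X$-tree has root $t{:}A$ and all its assumptions in $\Sigma$.*

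*If $\pi$ does not use substitution, then $\mathsf{CS}$ may be arbitrary, and there is such an evidence tree with all its nodes in $X$.*

*Proof.* For $Y\subseteq X$, call $\mathcal E$ *$Y$-closed* if it contains every $\varphi\in Y$ that is the root of an $X$-tree with assumptions in $\mathcal E\cap Y$. For $\Theta\subseteq X$, let $cl(\Theta)$ consist of those $\varphi\in X$ that are roots of $X$-trees with assumptions in $\Theta$. Then $\Theta\subseteq cl(\Theta)$. By grafting, $cl(\Theta)$ is $Y$-closed for every $Y\subseteq X$.

We show by induction along $\pi$ that each line $\ell$ is true in every $(\mathcal E,V)$ for which $\mathcal E$ is $As(\ell)$-closed.

Suppose that $\ell=\ell'\sigma$ is obtained by substitution. We have $As(\ell')\sigma\subseteq As(\ell)$, and $X$-trees are closed under substitution. Hence $\mathcal E^\sigma$ is $As(\ell')$-closed. The induction hypothesis and (1) show that $\ell$ is true.

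In every other case, put $\mathcal E^+=cl(\mathcal E\cap As(\ell))$. By the induction hypothesis, all earlier lines are true in $(\mathcal E^+,V)$. By Lemma 3.3, so is $\ell$. Since $\mathcal E$ is $As(\ell)$-closed, it agrees with $\mathcal E^+$ on $As(\ell)$. Thus $\ell$ is true in $(\mathcal E,V)$.

In particular, the last line is true in $(cl(\Sigma),V_1)$. As $H$ is true there, $t{:}A\in cl(\Sigma)$. For the second statement, omit clause 2 of Definition 3.4 and the substitution case above. ⊣

A *fragment* of an evidence tree is a nonempty connected set of its steps, regarded as an evidence tree in its own right.

**Lemma 3.6 (Last Graft).** *Let $\tau$ be an $X$-tree.*

1. *Every step of $\tau$ is a substitution instance of a step whose premises and conclusion lie in $X$.*
2. *Every fragment of $\tau$ with at least two steps is a substitution instance of an evidence tree having an inner node in $X$.*

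*Proof.* Use induction on Definition 3.4. Both claims hold for the trees in clause 1, and both are preserved by substitution. Grafting adds no steps, so it preserves the first claim. A fragment of a grafted tree either lies in one of the two parts or has steps in both. In the first case, apply the induction hypothesis. In the second case, the grafting node is an inner node of the fragment itself, and it belongs to $X$. ⊣

## 4 A lower bound without substitution

We first treat proofs without substitution. The example will also show why that rule is an obstacle.

Let $P_j,Q_j,R_j$ be distinct propositional variables. For $a\in\{0,1\}^n$, let $L^a_j$ be $P_j$ if $a_j=0$ and $Q_j$ otherwise. Put $p_0=q_0=\mathsf s\cdot\mathsf k\cdot\mathsf k$ and
$$p_j=\mathsf s\cdot(\mathsf s\cdot(\mathsf k\cdot p_{j-1}))\cdot(\mathsf k\cdot x_j),\qquad q_j=\mathsf s\cdot(\mathsf k\cdot(\mathsf s\cdot(\mathsf k\cdot q_{j-1})))\cdot y_j.$$
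Write $h_j(L)$ for $x_j{:}L\wedge y_j{:}(R_j\to(L\to R_{j-1}))$, and define
$$G_n=\Big(z{:}R_n\wedge\bigwedge_{j=1}^n\big(h_j(P_j)\vee h_j(Q_j)\big)\Big)\to p_n\cdot(q_n\cdot z){:}R_0.$$

**Theorem 4.1.** *Suppose that constants $\mathsf k,\mathsf s$ justify at least all instances of $(\mathsf k),(\mathsf s)$, respectively. Then $G_n$ is a theorem of $\mathsf L_{\mathsf{CS}}$, and each proof of it without substitution contains at least $2^n$ assertions. With substitution, it has a Hilbert proof of polynomial size.*

*Proof.* Assume $z{:}R_n$ and $h_j(L_j)$ for all $j$, where the $L_j$ are any formulas. Put $W_0=R_0$ and $W_j=L_j\to W_{j-1}$. Induction, using jK and $\mathsf{CS}$, gives $p_j{:}(W_j\to R_0)$ and $q_j{:}(R_j\to W_j)$. The consequent of $G_n$ follows. So $G_n$ is provable by cases.

With substitution, carry out this argument only for $L_j=P_j$. Then, for $j=1,\dots,n$, substitute $Q_j$ for $P_j$ in the last formula obtained, and combine the two formulas propositionally. This replaces $h_j(P_j)$ by $h_j(P_j)\vee h_j(Q_j)$. The whole proof has polynomial size.

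Now let $\pi$ be a proof without substitution. For each $a$, apply Lemma 3.5 to the set consisting of $z{:}R_n$ and the conjuncts of all $h_j(L^a_j)$. The last step of the resulting tree has premises $p_n{:}(M_a\to R_0)$ and $q_n\cdot z{:}M_a$, both in $As(\pi)$.

Suppose that $M_a=M_b$ and $a_j\ne b_j$. Join the subtree of $p_n$ for $a$ with the subtree of $q_n\cdot z$ for $b$. This derives $p_n\cdot(q_n\cdot z){:}R_0$ from assumptions among
$$z{:}R_n,\qquad x_i{:}L_i^a,\qquad y_i{:}(R_i\to(L_i^b\to R_{i-1})).$$
Let $\mathcal E$ contain all assertions. Make exactly the variables $L_i^a$ and the $R_i$ with $i\ge j$ true. All these assumptions are then true. Members of $\mathsf{CS}$ are true by Lemma 3.3, and (app) preserves truth. But $R_0$ is false, a contradiction. Hence the $2^n$ formulas $M_a$ are distinct. ⊣

## 5 Lower bounds with substitution

### 5.1 Total specifications

When one constant justifies all tautologies, it suffices to force the use of many tautologies, no two of which have a common tautological generalization. Put $C=\bigwedge_{j=1}^n(P_j\vee Q_j)$ and
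$$T_n=\bigwedge_{j=1}^n(x_j{:}P_j\vee x_j{:}Q_j)\to(c\cdot x_1\cdots x_n){:}C.$$

**Theorem 5.1.** *Let $\mathsf{CS}$ be closed and let $c$ justify every tautology, as in the total specification. Then $T_n$ is a theorem of $\mathsf L_{\mathsf{CS}}$, and each proof of it with substitution contains at least $2^n$ assertions.*

*Proof.* The formula $U_a=L_1^a\to(\cdots\to(L_n^a\to C))$ is a tautology. Hence $T_n$ follows by cases from the assertions $c{:}U_a$.

Let $\pi$ be a proof of $T_n$ with substitution. Apply Lemma 3.5 to $\{x_j{:}L_j^a\mid j\le n\}$. The resulting tree must contain the (con) step $c{:}U_a$. By Lemma 3.6(1), this is an instance of some $c{:}U\in\mathsf{CS}\cap As(\pi)$. Since $U_a$ contains neither assertions nor $\Box$, the same holds for $U$. Thus $U$ is a tautology.

It remains to show that one $U$ cannot serve two words. Suppose that $U\sigma=U_a$ and $U\rho=U_b$, with $a_j\ne b_j$. We use a semantic form of Plotkin's anti-unification [17].

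Define a truth value $\nu(A,B)$ for pairs of purely propositional formulas. If $A$ and $B$ have the same main connective, counting $\bot$ as a connective, apply it to the values of the pairs of corresponding immediate subformulas. Otherwise, let $\nu(A,B)$ be true iff $(A,B)=(L_i^a,L_i^b)$ for some $i$.

Under the valuation $P\mapsto\nu(P\sigma,P\rho)$, every propositional formula $W$ has the value $\nu(W\sigma,W\rho)$. All pairs $(L_i^a,L_i^b)$ are true. Both $(P_j,P_j)$ and $(Q_j,Q_j)$ are false, so $(C,C)$ is false. Hence $(U_a,U_b)$ is false, and $U$ is not a tautology, a contradiction. ⊣

### 5.2 Combinatory specifications

The preceding argument depends on having infinitely many schemes. We now use only $(\mathsf k)$ and $(\mathsf s)$.

The term below makes $n$ choices and records them in a formula $A$. Throughout, it carries along a formula $C$ unchanged. Its last step forces $C=A$, so the intermediate formulas already contain the entire record.

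Define the following terms, where $c,d\in\{\mathsf k,\mathsf s\}$:
$$\begin{aligned}
e&=\mathsf k\cdot z, & [c,d]_j&=\mathsf k\cdot c\cdot x_j+\mathsf k\cdot d\cdot y_j,\\
g_1&=\mathsf k, & g_{m+1}&=\mathsf s\cdot(\mathsf k\cdot\mathsf k)\cdot g_m,\\
u_0&=g_{n+1}, & u_j&=[\mathsf s,\mathsf k]_j\cdot\big(\mathsf s\cdot([\mathsf k,\mathsf s]_j\cdot u_{j-1})\big)\cdot e.
\end{aligned}$$
Put $r_n=\mathsf s\cdot\mathsf s\cdot(\mathsf s\cdot(\mathsf s\cdot(\mathsf s\cdot u_n)))$ and
$$F_n=\Big(z{:}P\wedge\bigwedge_{j=1}^n(x_j{:}P\vee y_j{:}P)\Big)\to e\cdot r_n{:}P.$$
This formula has length $O(n)$. For $a\in\{0,1\}^n$, let
$$\Sigma_a=\{z{:}P\}\cup\{x_j{:}P\mid a_j=0\}\cup\{y_j{:}P\mid a_j=1\}.$$
From $\Sigma_a$, the steps derive $e{:}M$ exactly when $M$ has the form $W\to P$. They derive $[c,d]_j{:}M$ exactly when $M$ is an instance of the scheme of the *selected* constant. This is $c$ if $a_j=0$, and $d$ if $a_j=1$.

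Write $\langle A,B,C\rangle$ for $A\to(B\to C)$. Write $U\xrightarrow{c}U'$ if $U\to U'$ is an instance of the scheme of $c$. Write $U\xrightarrow{e}U'$ for the removal of an antecedent by application to $e$.

If $a_j=0$, the passage from $u_{j-1}$ to $u_j$ uses $\mathsf k,\mathsf s,\mathsf s,e$, and acts on a triple as follows:
$$\begin{aligned}
\langle A,B,C\rangle&\xrightarrow{\mathsf k}Y\to\langle A,B,C\rangle\xrightarrow{\mathsf s}(Y\to A)\to(Y\to(B\to C))\\
&\xrightarrow{\mathsf s}((Y\to A)\to Y)\to\langle Y\to A,B,C\rangle\xrightarrow{e}\langle Y\to A,B,C\rangle.
\end{aligned}\tag{2}$$
If $a_j=1$, it uses $\mathsf s,\mathsf s,\mathsf k,e$. With $A'=(A\to B)\to A$, we have
$$\begin{aligned}
\langle A,B,C\rangle&\xrightarrow{\mathsf s}\langle A\to B,A,C\rangle\xrightarrow{\mathsf s}\langle A',A\to B,C\rangle\\
&\xrightarrow{\mathsf k}Y\to\langle A',A\to B,C\rangle\xrightarrow{e}\langle A',A\to B,C\rangle.
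\end{aligned}\tag{3}$$
The three applications of $\mathsf s$ to $u_n$ give
$$\langle A,B,C\rangle\xrightarrow{\mathsf s}\langle A\to B,A,C\rangle\xrightarrow{\mathsf s}\langle A',A\to B,C\rangle\xrightarrow{\mathsf s}\langle A'\to(A\to B),A',C\rangle.\tag{4}$$

Two (con) steps and (app) derive $\mathsf s\cdot\mathsf s{:}(U\to U')$ exactly when $U=\alpha\to\beta$, $U'=\alpha\to\gamma$, and $\alpha\to(\beta\to\gamma)$ is an instance of $(\mathsf s)$. For the last formula of (4), we have $\alpha=A'\to(A\to B)$ and $\beta=A'\to C$. The scheme requires $\beta=A'\to A$. Therefore
$$\mathsf s\cdot\mathsf s\text{ can be applied to the last formula of (4) if and only if }C=A.\tag{5}$$

**Lemma 5.2.** *If $\mathsf{CS}$ is combinatory, then $F_n$ is a theorem of $\mathsf L_{\mathsf{CS}}$.*

*Proof.* It suffices to derive $e\cdot r_n{:}P$ from each $\Sigma_a$. Put $A_0=B_0=P$. Obtain $(A_j,B_j)$ from $(A_{j-1},B_{j-1})$ by (2) with $Y=P$ if $a_j=0$, and by (3) with $Y=P\to P$ otherwise. In both cases the antecedent to be removed has the form $W\to P$, so $e$ supplies it.

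Each $A_j$ has the form $Y_j\to A_{j-1}$. Put
$$C=A_n=Y_n\to(\cdots\to(Y_1\to A_0)).$$
By induction on $m$, the assertion $g_m{:}(A\to(Z_m\to\cdots\to(Z_1\to A)))$ is derivable for all formulas $A,Z_1,\dots,Z_m$. In particular, $u_0{:}\langle A_0,B_0,C\rangle$ is derivable. Now (2) and (3) give $u_n{:}\langle A_n,B_n,C\rangle$. By (4) and (5), we obtain $r_n{:}W$ for some $W$. Finally, apply $e{:}(W\to P)$. ⊣

**Theorem 5.3.** *Let $\mathsf{CS}$ be combinatory. Every proof of $F_n$ in $\mathsf L_{\mathsf{CS}}$ with substitution contains at least $2^{n-6}$ assertions.*

*Proof.* Let $X$ be the set of assertions of the proof, and fix $a\in\{0,1\}^n$. By Lemma 3.5, some $X$-tree $\tau$ derives $e\cdot r_n{:}P$ from $\Sigma_a$. Its assumptions are exactly its variable nodes. At each $[c,d]_j$ it uses the summand of the selected constant, since the variable of the other summand has no assertion in $\Sigma_a$.

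Take the subtree rooted at $r_n$. Remove the derivations of $u_0$ and of the $n$ occurrences of $e$, leaving these nodes as assumptions. Call the resulting fragment $N$. By Lemma 3.6(2), $N=N'\sigma$ for an evidence tree $N'$ with an inner node in $X$. We name the nodes of $N'$ after the corresponding nodes of $N$. The (con) steps of $N'$ use the same constants as those of $N$, so their formulas are instances of the same schemes.

*The formulas of $N'$.* Suppose that a node $[c,d]_j$ has formula $M$, and that $c$ is selected. The other case is symmetric. The node $\mathsf k\cdot c\cdot x_j$ has formula $M$, and $\mathsf k\cdot c$ has some formula $Z\to M$. The two leaves above it have formulas $M'\to(Z\to M)$ and $M'$. The first is an instance of $(\mathsf k)$, so $M'=M$. Hence $M$ is an instance of the scheme of $c$.

Let $U_j$ be the formula of $u_j$ in $N'$. Since $\mathsf s$ is applied to $U_n$, we can write $U_n=\langle A_n,B_n,C\rangle$. We show by downward induction that $U_j=\langle A_j,B_j,C\rangle$ for all $j$, with the same $C$.

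- If $a_j=1$, then $\mathsf s$ is applied to $U_{j-1}$. So $U_{j-1}$ is a triple, and the passage to $U_j$ has the form (3).
- If $a_j=0$, applying $\mathsf k$ and then $\mathsf s$ forces $U_{j-1}=A\to W$ for some $A,W$. The passage ends with $U_j=(Y\to A)\to W$. Thus $W=B_j\to C$, and the passage has the form (2).

The final steps have the form (4), so (5) gives $C=A_n$.

*The formula $C$ determines $a$.* We have
$$C=Y_n\to(\cdots\to(Y_1\to A_0)),$$
where $Y_j$ is the antecedent of $A_j$. If $a_j=1$, then $Y_j=A_{j-1}\to B_{j-1}$. If $a_j=0$, the corresponding node $e$ of $N'$ has formula $(Y_j\to A_{j-1})\to Y_j$. Its image in $\tau$ is derived from $\Sigma_a$, so it has the form $W\to P$. Thus $Y_j\sigma=P$, and $Y_j$ is a propositional variable.

Consequently $a_j=0$ iff $Y_j$ is a propositional variable. Different words therefore give different formulas $C$.

*Every inner node of $N'$ contains $C$.* Measure depth in the syntax tree of a formula, with the whole formula at depth 0. The inner nodes are of four types.

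1. Nodes on the path from $u_0$ to $r_n$. Their formulas appear in (2)–(4), and each formula there contains $C$ at depth at most 3.
2. Nodes of the terms $\mathsf s$, $[c,d]_j$ and $\mathsf s\cdot\mathsf s$ that are applied along this path. Their formulas are $M=U\to U'$, with $U$ from (2)–(4). They contain $C$ at depth at most 4.
3. Inner nodes above a node $[c,d]_j$. Their formulas are $M$, $Z\to M$ or $M\to(Z\to M)$, with $M$ as in type 2. They contain $C$ at depth at most 5.
4. The two leaves above $\mathsf s\cdot\mathsf s$. Their formulas are $\alpha\to(\beta\to\gamma)$ and an implication with this antecedent, where $\beta=A'\to C$. They contain $C$ at depth at most 4.

Since one inner node lies in $X$, some $t{:}W\in X$ has $C$ at depth at most 5 in $W$. A formula has at most 63 subformulas at these depths. The $2^n$ words give $2^n$ different formulas $C$, so $63\,|X|\ge2^n$. ⊣

**Corollary 5.4.** *Axiomatize LP by finitely many propositional schemes, including $(\mathsf k)$ and $(\mathsf s)$, together with jK, Sum, jT and j4. Give each scheme its own constant, justifying exactly its instances. In the resulting substitution Frege system, the theorems $F_n$ require proofs of size $2^{\Omega(n)}$, even when formulas are written as circuits.*

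*Proof.* The specification is combinatory, and each proof in this system is a proof with substitution in the sense of Definition 2.2. ⊣

## 6 Upper bounds

For the four basic logics below, finite specifications admit no such exponential bound on the number of assertions. For finitely generated specifications, the growth in Theorem 5.3 is optimal up to the constant in the exponent.

**Theorem 6.1.** *Let $\mathsf L$ be J, JT, J4 or LP, and fix $\mathsf{CS}$. Every theorem $F$ of length $m$ has a Hilbert proof without substitution containing*

1. *$O(m^3)$ assertions, if $\mathsf{CS}$ is finite;*
2. *$O(m^32^m)$ assertions, if $\mathsf{CS}$ is finitely generated.*

*Proof.* In this proof, trees use (app), (sum), (con) and, if j4 is present, the step from $t{:}A$ to ${!t}{:}t{:}A$. For each $\Sigma\subseteq As(F)$ and each $\varphi\in As(F)$ derivable from $\Sigma$, choose one tree. Let $S$ consist of the axioms and members of $\mathsf{CS}$ corresponding to the steps in these trees. If jT is present, add $t{:}A\to A$ for each $t{:}A\in As(F)$.

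We claim that $S$ tautologically implies $F$. Take a Boolean valuation satisfying $S$, with assertions treated as atoms. Let $\Sigma$ be the set of true members of $As(F)$, and let $\mathcal E$ be the set of all assertions derivable from $\Sigma$. By the choice of $S$, we have $\mathcal E\cap As(F)=\Sigma$. Keep the values of the propositional variables. Interpret $t{:}A$ as true iff it belongs to $\mathcal E$ and, when jT is present, $A$ is true. All theorems are true under this reading, and it agrees with the valuation on the subformulas of $F$. This proves the claim.

Thus $F$ has a proof containing only the assertions of $S$ and $F$. It remains to count them.

If $\mathsf{CS}$ is finite, let $\mathcal B$ be the set of subformulas of $F$ and of members of $\mathsf{CS}$. It has $O(m)$ elements. If $t{:}A$ is derivable from $As(F)$ and $A$ is an implication, then $A\in\mathcal B$. Induction on $t$ now shows that $t{:}A$ is derivable for at most $|t|\,|\mathcal B|$ formulas $A$. Every assertion occurring in $S$ belongs to $\mathcal B$, or is derivable and has a term occurring in $F$. There are $O(m^3)$ such assertions.

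If $\mathsf{CS}$ is finitely generated, choose each tree as follows. Start with any suitable tree, which has at most $m$ nodes. Treat the variables of $F$ as constants and put an unknown at each node. Write equations saying that each step is an instance of its scheme or generator, and that the root and assumptions have their given values. This solvable unification problem has length $O(m^2)$. Its most general unifier has a graph representation of linear size [16], and so gives a tree with $O(m^2)$ distinct subformulas. There are at most $m2^m$ trees. ⊣

## 7 Two labeled systems for JD

Ghari gives two calculi for JD. The calculus $\mathsf{G3JD}$ uses $(Ser)$. The calculus $\mathsf{G3JD}^{Fk}$, based on models of Kuznets [12], replaces that rule by the initial sequents
$$wE(t,\bot),\Gamma\Rightarrow\Delta.\qquad(AxE\bot)$$
We compare them on the formulas $\neg D_n$, where $D_0=\bot$ and $D_{n+1}=x{:}D_n$.

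Suppose that $\mathsf{CS}$ is axiomatically appropriate. Internalization [7, Section 2] turns each theorem $A$ into a theorem $g{:}A$ for some term $g$. So a proof of $D_n\to\bot$ gives $D_{n+1}\to g\cdot x{:}\bot$, and then $D_{n+1}\to\bot$. Hence all $\neg D_n$ are provable in $\mathsf{JD}_{\mathsf{CS}}$. They are also provable in $\mathsf{G3JD}^{Fk}_{\mathsf{CS}}$, which derives the same formulas [7, Section 10.2].

Repeated internalization can increase size exponentially. For the realization of S4, Brezhnev and Kuznets [4] showed how to avoid this growth. Here we show that it cannot be avoided.

**Lemma 7.1.** *Work in JD with the total specification.*

1. *Let $S$ be a finite set of instances of jK, Sum and jD and members of the specification. If $S\cup\{D_n\}$ is propositionally unsatisfiable, then $|S|\ge2^n-1$.*
2. *For $n\ge1$, an evidence tree with root $t{:}\bot$ and assumptions in $\{D_n\}$ has at least $2^{n-1}-1$ distinct (con) steps.*

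*Proof.* We prove both claims by induction on $n$. The first is trivial for $n=0$. Let $n\ge1$.

For the second claim, delete the outer term at every node. This gives a derivation of $\bot$ by Modus Ponens from $D_{n-1}$ and the formulas of the (con) nodes. Each of these formulas is an axiom or a member of the specification. Discard the tautologies and apply the first claim for $n-1$.

For the first claim, note that $S\cup\{D_n\}$ is a set of Horn clauses. Since it is unsatisfiable, forward chaining reaches some $t{:}\bot$ whose jD instance belongs to $S$. Keep the first derivation of each assertion, and retain only the assertions on which $t{:}\bot$ depends. They form a connected acyclic graph.

The sources of this graph are $D_n$ and, say, $m$ members of the specification. The source $D_n$ must occur, since otherwise deleting terms would give a proof of $\bot$ in JD. Unfolding the graph and using the second claim gives $m\ge2^{n-1}-1$.

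Suppose that $b$ nodes are obtained by jK and $d$ nodes by Sum. The graph has $m+1+b+d$ nodes and at most $2b+d$ edges. It is connected, so $b\ge m$. Distinct nodes use distinct axioms. Counting the jD instance as well, we get $|S|\ge m+b+1\ge2^n-1$. ⊣

**Theorem 7.2.** *Let $\mathsf{CS}$ be any constant specification for JD, and let $n\ge1$.*

1. *In $\mathsf{G3JD}_{\mathsf{CS}}$, the formula $\neg D_n$ has a cut-free derivation of polynomial size, with $2n+1$ rule applications and no term other than $x$.*
2. *Every Hilbert proof of $\neg D_n$ in $\mathsf{JD}_{\mathsf{CS}}$, and every derivation of it in $\mathsf{G3JD}^{Fk}_{\mathsf{CS}}$ with cut, has at least $2^n-1$ lines. It contains a term with at least $2^{n-1}-1$ occurrences of constants.*
3. *If $\mathsf{CS}$ is closed and substitution is added to either system in (2), every proof of $\neg D_n$ still has at least $2^{n-1}-1$ symbols.*

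*Proof.* (1) Working upwards from $\Rightarrow w_0\Vdash\neg D_n$, move $D_n$ to the left. Then apply $(Ser)$ and $(L{:})$ alternately, $n$ times each. The antecedent now contains $w_n\Vdash\bot$.

For (2) and (3), modify Definition 3.1. Relational atoms are now false, and $t{:}A$ is true iff $t{:}A\in\mathcal E$. Equation (1) still holds, and the value of a line $\ell$ still depends only on $V$ and $\mathcal E\cap As(\ell)$. The conclusions of $(L{:})$ and $(R{:})$ are always true, and $(E)$ preserves truth. Each instance of $(E\cdot)$, $(El+)$, $(Er+)$, $(IAN)$ or $(AxE\bot)$ is sound provided that one corresponding axiom or member of $\mathsf{CS}$ is true.

(2) Collect the non-tautological axioms and members of $\mathsf{CS}$ used in this way, or occurring as Hilbert lines, into a set $S$. Each line contributes at most one member, and $S\cup\{D_n\}$ is unsatisfiable. Lemma 7.1(1) gives the bound on lines. Forward chaining also gives a tree as in Lemma 7.1(2), whose root $t{:}\bot$ occurs in the proof. Its (con) steps correspond to distinct occurrences of constants in $t$.

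(3) Let $\ell_1,\ell_2,\dots$ be the lines, and let $m_i$ be the total length of the first $i$ lines. We prove the following claim by induction on $i$.

*If $\mathcal E$ is closed under all steps and $\ell_i$ is false in $(\mathcal E,V)$, then some evidence tree has a root of the form $t{:}\bot$, assumptions in $\mathcal E\cap As(\ell_i)$, and at most $m_{i-1}$ distinct (con) steps.*

A false line without premises must be an instance of jD or $(AxE\bot)$. Then the single assumption $t{:}\bot$ suffices.

If $\ell_i=\ell_h\sigma$, apply the induction hypothesis to $(\mathcal E^\sigma,V^\sigma)$. The set $\mathcal E^\sigma$ is closed under steps because $\mathsf{CS}$ is closed. Then apply $\sigma$ to the resulting tree. This does not increase the number of distinct (con) steps.

Otherwise, let $\mathcal E^+$ be the closure of $\mathcal E\cap As(\ell_i)$ under steps. It agrees with $\mathcal E$ on $As(\ell_i)$. So $\ell_i$, and hence one of its premises $\ell_h$, is false in $(\mathcal E^+,V)$. Take the tree given by the induction hypothesis for $\ell_h$.

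For each distinct assumption $r{:}A$ of this tree, fix one derivation from $\mathcal E\cap As(\ell_i)$ and graft it at all occurrences of that assumption. This derivation has at most $|r|$ steps of kind (con). The terms of the distinct assertions of $\ell_h$ have total length at most $|\ell_h|$. The new tree therefore has at most $m_{h-1}+|\ell_h|\le m_{i-1}$ distinct (con) steps. This proves the claim.

Apply the claim to the last line, taking $\mathcal E$ to be the closure of $\{D_n\}$ under steps. No step concludes an assertion with term $x$, so $\mathcal E\cap As(\neg D_n)=\{D_n\}$. Lemma 7.1(2) completes the proof. ⊣

## 8 Conclusion

For total and combinatory specifications, no proof search strategy can give polynomial-size derivations in the labeled calculi of the 48 logics. Adding cut, shared subproofs and substitution does not change this. For JD with an axiomatically appropriate specification, the seriality rule gives an exponential saving over both the Hilbert system and $\mathsf{G3JD}^{Fk}$. All these bounds depend on justification terms, and they imply no lower bound for classical or purely modal Frege systems.

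We leave two questions open. First, consider the total specification over a *finite* list of schemes including $(\mathsf k)$ and $(\mathsf s)$, so that each constant justifies several schemes. Theorem 4.1 applies, but the theorems of Section 5 do not. Does an exponential bound hold there with substitution? Second, Theorem 5.3 counts assertions, and one line may contain many of them. Is there a superpolynomial lower bound on the number of lines, with substitution, for a finitely generated specification?
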